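# The Price of an Unknown Baseline for Prediction in the Proportional Likelihood Ratio Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost in predicting exceedance probabilities when the baseline of the proportional likelihood ratio model is unknown. With $q$ covariates, the semi-parametric variance bound, averaged over the covariates, never exceeds $(q+2)/4$, and this constant is sharp. The corresponding constant for logistic regression is $(q+1)/4$. We also construct a predictor whose mean squared error is at most $\{2+8q\log(2n)\}/(n+1)$ for every sample size and every law in the model. If the response is dichotomized first, the worst-case error is at least of order $n^{-2/3}$. The upper bounds rest on an inequality between variances and descents in random matchings.

## 1. Introduction

In the proportional likelihood ratio model of Luo and Tsai (2012), a real response $Y$ and a covariate vector $X\in\mathbb R^q$ satisfy

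$$
dP_{Y\mid X}(y\mid x)=\frac{\exp(\beta^Txy)\,dG(y)}{\int\exp(\beta^Txs)\,dG(s)},\qquad X\sim\eta. \tag{1}
$$

The coefficient $\beta$, the baseline distribution $G$ and the covariate distribution $\eta$ are unknown. Let $\mathcal P$ be the set of all such laws for which the denominator is finite for $\eta$-almost every $x$.

Goldberg and Gorfine (2019) found the nuisance tangent spaces of (1). They expressed the projection on them as a series in the operator $\mathcal Bh=E[E\{h(Y)\mid X\}\mid Y]$; see also Chen (2007). They also pointed out that estimating $G$, which the method of Chan (2013) eliminates, allows the model to be used for prediction. This raises the question of how well one can predict. The series becomes ill-conditioned as the dependence strengthens, so the cost of not knowing $G$ might be expected to be arbitrarily large.

Existing root-$n$ results concern one fixed law satisfying regularity conditions. They include those of Luo and Tsai (2012), those of Goldberg and Gorfine (2019) for finitely supported responses, and those of Gill et al. (1988) and Zhang and Chen (2023) for related multi-sample models. Viewing (1) as a distributional single index model gives squared error $O_p(n^{-2/3})$ under conditions on the design (Balabdaoui et al., 2024). Lang et al. (2026) study sieve estimation when the bilinear term in (1) is replaced by an unknown function. We know of no earlier bound on the cost of the baseline that is uniform over $\mathcal P$.

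We give two answers. The first is asymptotic and exact: in the worst case, the whole unknown baseline costs as much as two real parameters. The second holds in finite samples: the minimax squared error over $\mathcal P$ is of order $q/n$, up to a factor $\log n$. It needs no condition on moments, supports, overlap or the size of $\beta$.

## 2. Semi-parametric Analysis

Fix a threshold $t$, and put $Z=1_{\{Y>t\}}$ and $\pi(x)=E(Z\mid X=x)$. Since (1) has a monotone likelihood ratio, $\pi(x)$ is a nondecreasing function of $\beta^Tx$.

The score for $\beta$ is $S_\beta=XY-E(XY\mid X)$. In this section only, we assume that it is square integrable. For $c\in\mathbb R^q$ and bounded $h$, the path with coefficient $\beta+\epsilon c$ and baseline proportional to $e^{\epsilon h}dG$ has score

$$
a_{c,h}=c^TS_\beta+h(Y)-E\{h(Y)\mid X\}
$$

(Goldberg and Gorfine, 2019, proofs of Lemmas 1 and 5). The derivative of $\pi(x)$ in this direction is $E(Za_{c,h}\mid X=x)$. Scores for $\eta$ are orthogonal to these and leave $\pi(x)$ unchanged. The variance bound for $\pi(x)$ is therefore

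$$
v(x)=\sup_{c,h}\frac{\{E(Za_{c,h}\mid X=x)\}^2}{E(a_{c,h}^2)},
$$

with $0/0=0$. Let $v_0(x)$ be the same supremum with $c=0$, which is the bound when $\beta$ is known. If $(Y,X)$ has finite support and $\beta$ is identifiable, $v(x)$ is the asymptotic variance of the maximum likelihood estimator of $\pi(x)$.

**Theorem 1.** *For every threshold and every such law,*

$$
\text{(i)}\quad E\{v_0(X)\}\le\frac12,\qquad\qquad\text{(ii)}\quad E\{v(X)\}\le\frac{q+2}{4}.
$$

*For each $q\ge1$, neither constant can be lowered, even among finitely supported laws.*

The proof is in the Appendix. It shows that a real parameter contributes at most $1/4$. Logistic regression with an intercept thus has worst case $(q+1)/4$, attained when $\pi\equiv1/2$.

The theorem also controls the series of alternating expectations. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P_Y)$, and let

$$
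\zeta_x(y)=\{1_{\{y>t\}}-\pi(x)\}\frac{dP_{Y\mid X=x}}{dP_Y}(y).
$$

**Corollary 2.** *For almost every $x$, $\zeta_x\in L^2(P_Y)$, and $\sum_{j\ge0}E\langle\zeta_X,\mathcal B^j\zeta_X\rangle\le1/2$.*

*Proof.* By definition, $v_0(x)$ is the least constant for which $(\int\zeta_xh\,dP_Y)^2\le v_0(x)\langle h,(I-\mathcal B)h\rangle$ for all bounded $h$. Since $0\le\mathcal B\le I$, finiteness of $v_0(x)$ gives $\zeta_x\in L^2(P_Y)$. The spectral theorem then gives $v_0(x)=\sum_j\langle\zeta_x,\mathcal B^j\zeta_x\rangle$. ∎

No spectral gap is available here. In particular, the strict contraction of $\mathcal B$ used in the proof of Theorem 3 of Goldberg and Gorfine (2019) does not hold throughout $\mathcal P$. To see this, let $Y\mid X\sim N(X,1)$, where $X$ has a Student distribution on three degrees of freedom. Let $h_r$ rise linearly from 0 to 1 on $[r,2r]$ and be constant on either side. The Gaussian Poincaré inequality gives $\langle h_r,(I-\mathcal B)h_r\rangle=O(r^{-5})$, whereas $\operatorname{var}\{h_r(Y)\}$ has order $r^{-3}$.

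## 3. Estimation

In this section the covariates are held fixed and $Y_1,\dots,Y_n$ follow (1) independently. Write $Z_i=1_{\{Y_i>t\}}$ and $\pi_i=\pi(X_i)$. We call the covariates *rows* and the responses *items*.

Draw independent standard exponential variables $\xi_1,\dots,\xi_n$. For a candidate coefficient $b\in\mathbb R^q$, call item $k$ *admissible* for row $i$ if

$$
b^T(X_k-X_i)(Y_k-t)\le\xi_k. \tag{2}
$$

A *matching* is a one-to-one assignment of admissible items to the rows. The identity assignment is always a matching. Let $\widehat\pi_i(b)$ be the proportion of matchings in which row $i$ receives a response greater than $t$. By formula (5) below, these proportions are marginals of a Markov chain and can be computed in $O(n^2)$ arithmetic operations.

The construction combines known devices. Conditioning on the unordered responses removes $G$ (Kalbfleisch, 1978; Chan, 2013). An auxiliary variable of the kind used by Edwards and Sokal (1988) turns tilting into truncation. Under truncation, all feasible permutations are equally likely (Efron and Petrosian, 1999; Diaconis et al., 2001).

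**Lemma 3.** *Let $W_i=\beta^TX_i(Y_i-t)-\xi_i$, and let $\mathcal O$ be the unordered set of pairs $(Y_i,W_i)$. Given $\mathcal O$, the observed assignment is uniform over the matchings for $b=\beta$. In particular, $\widehat\pi_i(\beta)=E(Z_i\mid\mathcal O)$ is unbiased for $\pi_i$.*

*Proof.* The pairs are distinct almost surely. With respect to the common measure $e^w\,dw\,dG(y)$, the density of $(Y_i,W_i)$ is a constant times $1_{\{w\le\beta^TX_i(y-t)\}}$. The joint density thus takes one value on all assignments satisfying (2), and vanishes on the others. ∎

Sort the rows so that $\beta^TX_i$ is nondecreasing. A response above $t$ is then admissible for a final segment of the rows, and any other response for an initial segment. This structure yields our main inequality.

**Lemma 4.** *Suppose that each of $n$ items is either upper, and admissible for a final segment of the rows $1,\dots,n$, or lower, and admissible for an initial segment. Assume that a matching exists and choose one uniformly. Let $Z_i$ indicate that row $i$ receives an upper item. Then*

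$$
\sum_{i=1}^n\operatorname{var}(Z_i)\ \ge\ \sum_{i=1}^{n-1}\operatorname{pr}(Z_i=1,\,Z_{i+1}=0).
$$

See the Appendix for the proof. Equality holds when every item is admissible everywhere.

**Theorem 5.** *With the rows sorted, $\pi_0=0$ and $\pi_{n+1}=1$,*

$$
\sum_{i=1}^nE[\{\widehat\pi_i(\beta)-\pi_i\}^2]\ \le\ \frac12-\frac12\sum_{i=0}^n(\pi_{i+1}-\pi_i)^2 .
$$

*Proof.* By Lemma 3, the $i$th term on the left is $\pi_i(1-\pi_i)-E\{\operatorname{var}(Z_i\mid\mathcal O)\}$. Apply Lemma 4 given $\mathcal O$ and take expectations. Without the conditioning on $\mathcal O$ the $Z_i$ are independent, so the sum is at most

$$
\sum_{i=1}^n\pi_i(1-\pi_i)-\sum_{i=1}^{n-1}\pi_i(1-\pi_{i+1})=\sum_{i=0}^n\pi_i(\pi_{i+1}-\pi_i).
$$

Now use $2\pi_i(\pi_{i+1}-\pi_i)=\pi_{i+1}^2-\pi_i^2-(\pi_{i+1}-\pi_i)^2$. ∎

Thus, when $\beta$ is known, all $n$ probabilities are estimated without bias and with *total* variance below $1/2$, whatever the baseline and the design. Other features of the unordered sample do depend on the spread of the design. An example is its distance from an independent, identically distributed sample (Liang and Han, 2025).

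## 4. Finite-Sample Results: the random-design setting

Now let $(Y_i,X_i)$, $i=1,\dots,n+1$, be independent with law $P\in\mathcal P$. An estimator $\widehat\pi$ based on the first $n$ pairs has risk

$$
R(\widehat\pi,P)=E[\{\widehat\pi(X_{n+1})-\pi(X_{n+1})\}^2],
$$

which is its excess Brier score.

**Theorem 6.** *For every $n\ge1$, $q\ge1$ and threshold $t$, the following hold.*

*(i) If $\beta$ is known, some estimator has $R(\widehat\pi,P)\le1/(n+1)$ for all $G$ and $\eta$.*

*(ii) If $\beta$ is unknown, then*

$$
\frac{q+1}{6(n+2q+2)}\ \le\ \inf_{\widehat\pi}\sup_{P\in\mathcal P}R(\widehat\pi,P)\ \le\ \frac{2+8q\log(2n)}{n+1}.
$$

The upper bounds can be integrated over $t$ against any probability measure. They therefore also hold for the integrated squared error of the conditional distribution function, the loss used by Balabdaoui et al. (2024). If $0\le Y\le1$, Jensen's inequality gives the same bounds for estimating $E(Y\mid X)$.

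We do not know whether the logarithm is necessary. The estimator in (ii) ranges over $n^{O(q)}$ candidates, and we make no finite-sample claim for maximum likelihood.

*Proof of Theorem 6.* The estimators below are randomized. Averaging over the auxiliary variables removes the randomization without increasing the risk.

Attach independent uniform variables $U_i$ to the observations. For $b\in\mathbb R^q$, order the observations lexicographically by $(b^TX_i,U_i)$. The *$b$-predictor* at a new point is $\widehat\pi_i(b)$, where $i$ is the last training row preceding that point. It is zero if there is no such row.

**Part 1: Known coefficient.** Use the $\beta$-predictor. Condition on the $n+1$ sorted pairs $(X_i,U_i)$ and label them in sorted order. The position of the new point is uniform. For a set $A$ of rows, let $\widehat\pi_j^A=E(Z_j\mid\mathcal O_A)$ be the estimator of Section 3 computed from $A$ alone. Write $-i$ for the set of all rows but $i$. By unbiasedness, $n+1$ times the conditional risk equals

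$$
\sum_{i=1}^{n+1}(\pi_i-\pi_{i-1})^2+\sum_{i=2}^{n+1}\operatorname{var}(\widehat\pi_{i-1}^{-i}),\qquad\pi_0=0. \tag{3}
$$

Suppose that $j\in A\subset A'$. Then $\mathcal O_{A'}$ is a function of $(\mathcal O_A,\mathcal O_{A'\setminus A})$, and $\mathcal O_{A'\setminus A}$ is independent of the observations in $A$. Hence $\widehat\pi_j^{A'}=E(\widehat\pi_j^A\mid\mathcal O_{A'})$, so deleting rows cannot decrease the variance. We may therefore bound (3) by replacing the set $-i$ with the set of rows having the same parity as $i-1$.

Let $\Delta(A)$ be the sum of squared increments of the nondecreasing sequence $0,(\pi_j)_{j\in A},1$. Deleting rows cannot decrease $\Delta$. By Theorem 5, the second sum in (3) is at most

$$
\frac{1-\Delta(\text{odd})}2+\frac{1-\Delta(\text{even})}2\le1-\Delta(\text{all}).
$$

The first sum is at most $\Delta(\text{all})$. This proves (i).

**Part 2: Unknown coefficient.** We use a progressive mixture (Catoni, 2004) with a prior that depends symmetrically on the covariates, as in Qian et al. (2024).

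Build all $b$-predictors from the first $m=\lfloor n/2\rfloor$ observations, using the same auxiliary variables for every $b$. There remain $N=n+1-m$ points, the last of which is the new one. Denote their indicators and exceedance probabilities by $Z'_l$ and $\pi'_l$. Let $\Phi\subset[0,1]^N$ be the set of distinct vectors of predictions at these points as $b$ varies.

Such a vector is determined by the signs of two families of affine functions of $b$:

- the differences of the two sides of (2), for distinct $i,k\le m$;
- the functions $b^T(X_i-X_k)$, for $i\le m$ and $i<k\le n+1$.

Their number is $H\le m^2+mn\le3n^2/4$. Any $H$ affine functions on $\mathbb R^q$ have at most $(2H+1)^q$ sign patterns, zeros included. This follows by induction, because a new hyperplane adds at most twice the number of patterns occurring on it. Hence $\log|\Phi|\le2q\log(2n)$.

For $\phi\in\Phi$ and $1\le k\le N+1$, set

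$$
w_k(\phi)=\exp\Big\{-\frac12\sum_{l<k}(\phi_l-Z'_l)^2\Big\},\qquad
C_k=\sum_{\phi}w_k(\phi),\qquad
g_{kl}=C_k^{-1}\sum_\phi w_k(\phi)\phi_l .
$$

Our prediction is $N^{-1}\sum_{k=1}^Ng_{kN}$. It does not use $Z'_N$.

The function $\exp(-u^2/2)$ is concave on $[-1,1]$, so $C_{k+1}/C_k\le\exp\{-(g_{kk}-Z'_k)^2/2\}$. Multiplying these inequalities gives, for every $\phi\in\Phi$,

$$
\sum_{k=1}^N(g_{kk}-Z'_k)^2\le\sum_{k=1}^N(\phi_k-Z'_k)^2+2\log|\Phi|.
$$

Take for $\phi$ the vector produced by $b=\beta$. Neither $g_{kk}$ nor $\phi_k$ involves $Z'_k$. Taking expectations and using Part 1, we obtain

$$
\sum_{k=1}^NE\{(g_{kk}-\pi'_k)^2\}\le\frac N{m+1}+4q\log(2n).
$$

Exchanging points $k$ and $N$ shows that $g_{kk}-\pi'_k$ and $g_{kN}-\pi'_N$ have the same law. By convexity, the risk is at most $(m+1)^{-1}+4q\log(2n)/N$. Both $m+1$ and $N$ are at least $(n+1)/2$, which gives the upper bound.

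**Part 3: Lower bound.** Let $Y\in\{t,t+1\}$, and let $X$ be uniform on the origin and the $q$ coordinate vectors. The $q+1$ values of $\pi$ are then unrestricted in $(0,1)$. Give them independent uniform priors. The Bayes risk for a probability observed $k$ times is $1/\{6(k+2)\}$. Each is observed $n/(q+1)$ times on average, and Jensen's inequality completes the proof. ∎

## 5. Dichotomized and Sampling-Biased Data

Although $\pi$ is the regression function of $Z$, the rates above require the values of $Y$.

**Theorem 7.** *Let $q=1$, and let $\beta=1$ be known. Every estimator based only on $(Z_i,X_i)$, $i\le n$, has $\sup_{G,\eta}R(\widehat\pi,P)\ge n^{-2/3}/512$.*

*Proof.* The model is invariant under shifts of $Y$, so take $t=0$. Put $K=\lceil n^{1/3}\rceil$ and $\delta=1/(4K)$. For $\sigma\in\{0,1\}^K$, let $p_j=3/4-(2j-2+\sigma_j)\delta$, $j=1,\dots,K$. This sequence decreases strictly within $[1/4,3/4]$. Set $p_0=1$.

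Let $G$ have masses proportional to $1$ at $y=1$ and to $w_k=1/p_k-1/p_{k-1}$ at $y=-L^k$. Let $X$ be uniform on the points $x_j=L^{-j-1/2}$, which do not depend on $\sigma$. As $L\to\infty$,

$$
\pi(x_j)\to(1+w_1+\dots+w_j)^{-1}=p_j .
$$

The sample and parameter spaces are finite, and estimates may be restricted to $[0,1]$. The minimax risks therefore converge to that of the limiting Bernoulli experiment.

In that experiment, changing one $\sigma_j$ gives Kullback–Leibler divergence at most $16n\delta^2/(3K)\le1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. The mean squared error for $p_j$, averaged over the two values of $\sigma_j$, is then at least $(\delta^2/4)(1-1/2)$. Averaging over $j$ and $\sigma$, as in Assouad's argument, gives risk at least $1/(128K^2)\ge n^{-2/3}/512$. ∎

The results for known $\beta$ extend to ordered versions of the biased sampling model of Vardi (1985). Suppose that $Y$, given a real index $\theta$, has law proportional to $\rho(\theta,y)\,dG(y)$. Assume that $\rho>0$ is known and that $\rho(\theta',y)/\rho(\theta,y)$ is nondecreasing in $y$ whenever $\theta'>\theta$. Then $\log\{\rho(\theta,y)/\rho(\theta,t)\}$ is nondecreasing in $\theta$ for $y>t$, and nonincreasing for $y\le t$. With this function in place of $\beta^Tx(y-t)$, the proofs of Theorems 1(i), 5 and 6(i) apply unchanged, for any number of samples.

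## Appendix

*Proof of Lemma 4.*

**Part 1: The law of the pattern.** Let $J_i=Z_{i+1}+\dots+Z_n$, so that $K=J_0$ is the number of upper items. Let $r_i$ count the upper items that are not admissible for row $i$. Let $\ell_i$ count the lower items that are admissible for it, and put $s_i=n-i-\ell_i$. For every matching,

$$
r_{i+1}\le r_i\le J_i\le n-i,\qquad s_i\le s_{i+1}+1\le J_i\qquad(1\le i<n). \tag{4}
$$

Indeed, the upper items counted by $r_i$ must go to rows after $i$, and the $n-i-J_i$ lower items in those rows are all admissible for row $i+1$. Also $r_n=0$ and $s_n\le0$.

Fix $z\in\{0,1\}^n$ with $K$ ones, and write $j_i=z_{i+1}+\dots+z_n$. Fill the rows with $z_i=1$ from left to right, and the others from right to left. At each step, every item of the relevant kind already used is admissible for the current row. The number of matchings with pattern $z$ is therefore

$$
\prod_{i:z_i=1}(j_{i-1}-r_i)_+\prod_{i:z_i=0}(j_{i-1}-s_i)_+ . \tag{5}
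$$

In particular, $(J_i)$ is a Markov chain.

**Part 2: Monotonicity of the transitions.** We claim that

$$
\operatorname{pr}(Z_i=1\mid J_{i-1}=j)=(j-r_i)f_i(j),\qquad
\operatorname{pr}(Z_i=0\mid J_i=j)=(j-s_i)\tilde f_i(j), \tag{6}
$$

where $f_i$ and $\tilde f_i$ are nonnegative and nondecreasing on the respective supports. Reversing the rows and exchanging the two kinds of item replaces $J_{i-1}$ by $i-K+J_i$, and $r_i$ by $n-K-\ell_i$. The difference of these is $J_i-s_i$, so the second claim follows from the first.

Define $N_n(j)=1_{\{j=0\}}$ and, recursively,

$$
M_i(j)=(j-r_i)N_i(j-1)+(j-s_i)N_i(j),\qquad N_{i-1}(j)=M_i(j)1_{\{j\ge r_{i-1}\}}.
$$

Call a sequence $N$ *$s$-regular* if it is positive on an integer interval $[m,m']$ with $m\ge s$, vanishes elsewhere, and

$$
\tau(j)=j+(j-s)\frac{N(j)}{N(j-1)}
$$

is nonincreasing on $[m+1,m'+1]$. We show by backward induction that $N_i$ is $s_i$-regular, with $m\ge r_i$ and $m'=n-i$. This is clear for $i=n$.

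Assume it for $i$, and drop the subscript. Then $M$ is positive exactly on $[\bar m,m'+1]$, where $\bar m=\max(m,s+1)$. On this interval put $f(j)=N(j-1)/M(j)$. We have $f(m)=0$ if $\bar m=m$, and $1/f(j)=\tau(j)-r$ for $j>m$. Thus $f$ is nondecreasing.

Let $\bar\tau(j)=j+(j-s-1)M(j)/M(j-1)$. For $\bar m\le j\le m'$, the identities

$$
(j-s)N(j)=M(j)\{1-(j-r)f(j)\},\qquad N(j)=f(j+1)M(j+1)
$$

give

$$
\bar\tau(j+1)-r-1=j-r+\frac{1-(j-r)f(j)}{f(j+1)}.
$$

Here $j\ge r$, $(j-r)f(j)\le1$ and $f(j)\le f(j+1)$. The right side is therefore at least $1/f(j+1)$, and it is at most $1/f(j)$ when $f(j)>0$. At the upper end, $\bar\tau(m'+2)-r-1=m'+1-r=1/f(m'+1)$. Hence

$$
\bar\tau(j+1)\le r+1+1/f(j)\le\bar\tau(j)\qquad(\bar m+1\le j\le m'+1),
$$

and $M$ is $(s+1)$-regular.

It follows that $M(j)/M(j-1)=\{\bar\tau(j)-j\}/(j-s-1)$ is nonincreasing. Adding a nonnegative multiple of this ratio to $\bar\tau$ shows that $M$ is $s'$-regular for every $s'\le s+1$. By (4), this includes $s'=s_{i-1}$. Cutting off the support below $r_{i-1}\le n-i+1$ preserves regularity, which completes the induction.

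The recursion for $M_i(j)$ sums the product of the factors in (5) belonging to rows $i,\dots,n$. The sum runs over paths with $j_{i-1}=j$ and $j_k\ge r_k$ for $k\ge i$. These restrictions exclude no matching, and the bounds on the supports make the positive parts unnecessary. The first probability in (6) is thus $(j-r_i)N_i(j-1)/M_i(j)=(j-r_i)f(j)$, as claimed.

**Part 3: Adjacent rows.** Fix $i<n$ and put $\omega(j)=E\{(Z_{i+1}-Z_i)1_{\{J_{i-1}=j\}}\}$. Compare two patterns with $j_{i-1}=j$ that agree except in rows $i$ and $i+1$, where they read $01$ and $10$. Their counts (5) differ only in the factors

$$
(j-s_i)_+(j-r_{i+1})_+\quad\text{and}\quad(j-r_i)_+(j-1-s_{i+1})_+ .
$$

By (4), the first is at least the second. The pattern $01$ has $j_i=j$, so $\omega$ vanishes outside the support of $J_i$.

On that support, (4) makes the positive parts unnecessary. The Markov property and (6) give

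$$
\operatorname{pr}(Z_i=0,Z_{i+1}=1\mid J_i=j)=(j-s_i)(j-r_{i+1})\tilde f_i(j)f_{i+1}(j).
$$

Subtracting the contribution of the patterns $10$ yields

$$
\frac{\omega(j)}{\operatorname{pr}(J_i=j)}
=\{(r_i-r_{i+1})(j-s_i)+(s_{i+1}+1-s_i)(j-r_i)\}\,\tilde f_i(j)f_{i+1}(j).
$$

Each of the three factors is nonnegative and nondecreasing in $j$. A nondecreasing function of $J_i$ has nonnegative covariance with $J_i$. Therefore

$$
E[\{J_{i-1}-E(J_i)\}(Z_{i+1}-Z_i)]=\sum_j\{j-E(J_i)\}\omega(j)\ge0. \tag{7}
$$

Let $D=\sum_{i<n}Z_i(1-Z_{i+1})$ and $p_i=E(Z_i)$. Summation by parts gives

$$
\sum_{i<n}J_{i-1}(Z_{i+1}-Z_i)=K(1-Z_1)-D,\qquad
\sum_{i<n}E(J_i)(p_{i+1}-p_i)=\sum_{i=1}^np_i^2-Kp_1 .
$$

Summing (7) over $i$, we find that $E(D)\le K-\sum_ip_i^2=\sum_i\operatorname{var}(Z_i)$. ∎

*Proof of Theorem 1.*

**Part 1: Reduction to finite dimension.** For a finite-dimensional space $\mathcal A$ of scores $a_{c,h}$, with orthonormal basis $e=(e_1,\dots,e_k)^T$, put

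$$
d(x)=E(Ze\mid X=x),\qquad\Gamma(\mathcal A)=E\{\|d(X)\|^2\}.
$$

Maximizing over linear combinations of the $e_l$ shows that $v(x)\ge\|d(x)\|^2$.

Conversely, $v(x)$ is the least constant with $\{E(Za_{c,h}\mid X=x)\}^2\le v(x)E(a_{c,h}^2)$ for all $(c,h)$. Both expectations are continuous in $c$ and in $h\in L^2(P_Y+P_{Y\mid X=x})$. It is therefore enough to consider rational $c$, and step functions $h$ with rational values and break points. Orthonormalize this countable family of scores. Outside a single null set, $v(x)=\sum_l\{E(Ze_l\mid X=x)\}^2$. Monotone convergence gives $E\{v(X)\}=\sup_{\mathcal A}\Gamma(\mathcal A)$. The same holds for $v_0$, using only scores with $c=0$.

**Part 2: Upper bounds.** Suppose that $e=h(Y)-E\{h(Y)\mid X\}$ for a bounded vector $h$. Draw a sample of size $n$ and condition on its covariates. The vector $T=\sum_ie(Y_i,X_i)$ is then a function of $\mathcal O$. By Lemma 3,

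$$
\operatorname{cov}\{\widehat\pi_i(\beta),T\}=\operatorname{cov}(Z_i,T)=d(X_i).
$$

The covariance matrix of $T$ is $\Sigma_n=\sum_i\operatorname{var}(e\mid X_i)$, and $\Sigma_n/n$ tends almost surely to the identity. Theorem 5, the Cauchy–Schwarz inequality and the law of large numbers give

$$
\frac12\ge\sum_{i=1}^nd(X_i)^T\Sigma_n^{-1}d(X_i)\longrightarrow\Gamma(\mathcal A).
$$

This proves (i).

Any finite-dimensional space of scores lies in the sum of such a space and the span of the components of $S_\beta$. Extending the orthonormal basis to that sum adds at most $q$ elements. Each has conditional mean zero, so

$$
\{E(Ze_l\mid X)\}^2\le\operatorname{var}(Z\mid X)E(e_l^2\mid X)\le E(e_l^2\mid X)/4 .
$$

Each therefore adds at most $1/4$ to $\Gamma$, which proves (ii).

**Part 3: Sharpness.** Take $t=0$ and $\beta=u_1$, where $u_1,\dots,u_q$ are the coordinate vectors. Fix $K\ge1$ and put

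$$
F_j=\frac{K+1-j}{2(K+1)}\quad(0\le j\le K),\qquad w_j=\frac1{2F_j}-\frac1{2F_{j-1}}\quad(1\le j\le K).
$$

Let $L>2$, $\delta=L^{-1/2}$ and $\epsilon>0$. Give $G$ masses proportional to $1/2$ at each of $\pm1$, and to $w_k\exp(-\delta L^k)$ at each of $\pm L^k$, $1\le k\le K$. Give $\eta$ masses proportional to

- $1$ at each of the central points $0,\delta u_1/2,\dots,\delta u_q/2$;
- $\epsilon^j$ at each of the outer points $\pm\delta(1-L^{-j})u_1$, $1\le j\le K$.

Let $L\to\infty$. At a central point, the conditional law tends to the uniform law on $\pm1$. At the $j$th positive outer point, the atom $L^k$ has weight $w_k\exp(-L^{k-j-1/2})$. The atoms $-1,1,L,\dots,L^j$ therefore survive, with limiting weights $1/2,1/2,w_1,\dots,w_j$. In this limit, $Z=0$ has probability $F_j$, and $Y=L^j$ has probability $p_j=1-F_j/F_{j-1}$. The negative outer points are symmetric. All atoms that do not survive have conditional probability $O\{\exp(-L^{1/2}/2)\}$.

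Let $a$ be the vector of scores obtained by centring, given $X$, the functions

$$
1_{\{y>0\}},\qquad x_ly/\delta-1_{\{l=1\}}|y|\quad(1\le l\le q),\qquad
\epsilon^{-j/2}1_{\{y=L^j\}},\quad\epsilon^{-j/2}1_{\{y=-L^j\}}\quad(1\le j\le K).
$$

The first $q+1$ functions are bounded by 2 on the surviving atoms, and by a power of $L$ on the others. The vanishing atoms therefore contribute nothing in the limit. For the span of $a$,

$$
\Gamma=\operatorname{tr}(A^{-1}B),\qquad A=E(aa^T),\qquad B=E\{E(Za\mid X)E(Za\mid X)^T\}.
$$

After $L\to\infty$, let $\epsilon\to0$. The score for $L^j$ is carried by the positive outer points with index at least $j$, and similarly for $-L^j$. Every off-diagonal entry involving one of these scores is thus $O(\epsilon^{1/2})$, and $A$ and $B$ become block diagonal.

In the limit, the first $q+1$ scores span all functions $\alpha(X)(Z-1/2)$ on the central points. On this block $A$ is invertible and $B=A/4$. Each of the two remaining scores with index $j$ has a positive diagonal entry in $A$ and contributes

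$$
\frac{(p_jF_j)^2}{p_j(1-p_j)}=F_j(F_{j-1}-F_j).
$$

Consequently

$$
\Gamma\longrightarrow\frac{q+1}4+2\sum_{j=1}^KF_j(F_{j-1}-F_j)=\frac{q+1}4+\frac K{4(K+1)} .
$$

Omitting the $q$ scores that involve $S_\beta$ gives instead the limit $1/4+K/\{4(K+1)\}$. Letting $K\to\infty$ shows that both constants are sharp. ∎

## References

Balabdaoui, F., Henzi, A. and Looser, L. (2024). Estimation and convergence rates in the distributional single index model. arXiv:2310.13973.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* 100, 269–276.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63, 413–421.

Diaconis, P., Graham, R. and Holmes, S. P. (2001). Statistical problems involving permutations with restricted positions. In *State of the Art in Probability and Statistics*, 195–222. IMS.

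Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 2009–2012.

Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. *J. Amer. Statist. Assoc.* 94, 824–834.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* 16, 1069–1112.

Goldberg, Y. and Gorfine, M. (2019). Semiparametric analysis of the proportional likelihood ratio model and omnibus estimation procedure. arXiv:1906.00723.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73, 167–170.

Lang, J., Liu, Y. and Qin, J. (2026). Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

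Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99, 211–222.

Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv preprint.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* 13, 178–203.

Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.
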